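\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sphere}{\tilde{\mathbb{S}}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\vW}{{\vec{W}}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{Narrow Random Networks Can Be Exponentially Harder\\ to Learn Than Wide Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Srebro and Vardi showed that sufficiently wide random Xavier networks can be learned in a time governed by how well polynomials approximate the activation. They conjectured that the width requirement can be relaxed. We show that for error $\epsilon$ it can be relaxed to $\Theta(\log(1/\epsilon))$, and no further. For every depth $i\ge 3$ we construct a smooth Lipschitz activation with the following property, for a sequence of errors $\epsilon\to0$. At width at least $C\log(1/\epsilon)$, $99\%$ of the networks are learnable in quasi-polynomial time under any input distribution. At every width between a constant and $c\log(1/\epsilon)$, learning even $1\%$ of them takes time $\exp(\epsilon^{-c})$, although they have size $\poly(1/\epsilon)$ and the labels are noiseless. The lower bound is unconditional for statistical query algorithms, and holds for all algorithms under a subexponential learning with rounding assumption. For the sigmoid $\mathrm{erf}$ at constant width, we show that the optimal approximation degree is $\Theta(\log^{i-1}(1/\epsilon))$.
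\end{abstract}

\section{Introduction}

In the worst case, making a neural network narrower can only make it easier to learn, since a narrow network is a wide one with some weights set to zero. For random networks this argument is unavailable, and the known distribution-free guarantee points in the opposite direction. Daniely, Srebro and Vardi \cite{DSV} gave an algorithm that learns random constant-depth networks under any input distribution on the sphere, provided that all hidden layers are \emph{wide enough}. Width enters their analysis through a concentration step, and they conjectured that the requirement can be relaxed.

We determine how far it can be relaxed. For error $\epsilon$, a guarantee of their type holds from width $O(\log(1/\epsilon))$ onwards, and it can fail at a constant factor below that width. The failure is not confined to their algorithm, or to a few unlucky weights. For a suitable activation, narrowing the network by a constant factor takes us from a problem in which most networks are learnable in quasi-polynomial time to one in which most networks require time exponential in a power of $1/\epsilon$.

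The idea behind the construction is as follows. In a wide network every neuron receives an input that is close to a standard Gaussian, so the behavior of the activation far from the origin hardly matters. In a narrow network, a noticeable fraction of the examples push \emph{all} first-layer neurons away from the origin at once. If the activation is steep there, these examples carry a second-layer neuron to a place that a wide network almost never visits. We put a fine periodic pattern at that place. The low-order digits of the Gaussian weights then act as the key of a pseudorandom function.

\subsection{Results}

We follow the notation of \cite{DSV}. An activation $\sigma:\reals\to\reals$ is \emph{normalized} if $\E\sigma^2(X)=1$ for $X\sim\Ncal(0,1)$. Let $\epsilon_\sigma(n)$ be the least value of $\E(\sigma(X)-p(X))^2$ over polynomials $p$ of degree at most $n$. Inputs lie on the sphere $\sphere\subset\reals^d$ of Euclidean radius $\sqrt d$. A network of depth $i$ has layer sizes $d_0=d,d_1,\ldots,d_{i-1},d_i=1$ and size $\bar d=\sum_jd_j$. It computes $\Phi^i_\vW$, where
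\[
\Psi^0_\vW(\bx)=\bx,\qquad \Phi^j_\vW(\bx)=W^j\Psi^{j-1}_\vW(\bx),\qquad \Psi^j_\vW(\bx)=\sigma\big(\Phi^j_\vW(\bx)\big).
\]
In a \emph{random} (Xavier) network, the entries of $W^j\in\reals^{d_j\times d_{j-1}}$ are independent $\Ncal(0,1/d_{j-1})$ variables. The network has \emph{width $m$} if $d_1=\cdots=d_{i-1}=m$. The input distribution $\Dcal$ is fixed before $\vW$ is drawn, and we write $\err(h)=\E_{\bx\sim\Dcal}|\Phi^i_\vW(\bx)-h(\bx)|$.

The main theorem of \cite{DSV} concerns a normalized $L$-Lipschitz $\sigma$ and an $n$ with $\epsilon_\sigma(n)\le\frac12$. If all hidden layers have at least $D(n,i,\sigma)$ neurons, it provides polynomials $p_\vW$ of degree $n^{i-1}$, with coefficients at most $(2\bar d)^{4n^{i-1}}$, such that for every $\Dcal$,
\begin{equation}\label{eq:dsv}
\E_\vW\,\err(p_\vW)\le 14(L+1)^2\,\epsilon_\sigma(n)^{2^{-(i-1)}}.
\end{equation}
The proof needs the normalized norms of the hidden layers to be within $n^{-\Omega(n)}$ of $1$, so the width it yields is $n^{\Omega(n)}$.

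Our lower bound covers two kinds of learners. Both may know $\sigma$, $\Dcal$ and the architecture, and both may be improper.
\begin{itemize}
\item A \emph{statistical query (SQ) learner of complexity $T$} \cite{Kearns} adaptively chooses $T$ functions $\varphi$ with values in $[-1,1]$, and receives each $\E_\bx\varphi(\bx,\Phi^i_\vW(\bx))$ to within $1/T$.
\item A \emph{time-$T$ learner} receives noiseless examples, with every number given to within $2^{-T}$. It runs in time $T$, and its hypothesis can be evaluated in time $T$.
\end{itemize}
As usual, a learner has to work whichever valid approximations it is given.

For time-bounded learners we use learning with rounding (LWR) \cite{BPR}, with polynomial modulus and subexponential security. Let $q$ be a power of two. For $j\in\Z$, let $P_q(j)=1$ if $(j\bmod q)<q/2$, and $P_q(j)=-1$ otherwise.

\paragraph{The LWR assumption.} There is $\gamma_0>0$ such that the following holds for all large powers of two $q$. Let $\mathbf s$ be uniform in $\Z_q^q$. No circuit of size $2^{q^{\gamma_0}}$ distinguishes, with advantage $q^{-2}$, independent samples $(\mathbf a,P_q(\mathbf s\cdot\mathbf a))$ with $\mathbf a$ uniform in $\Z_q^q$ from samples whose labels are independent uniform signs.

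\medskip
Our main result is an activation that polynomials approximate very well, and whose narrow networks are nevertheless hard.

\begin{theorem}\label{thm:lower}
For every $i\ge3$ and $\alpha\in(0,1)$ there are a normalized, Lipschitz, infinitely differentiable activation $\sigma$ and constants $c,m_0>0$ such that, for infinitely many positive integers $t$,
\[
\epsilon_\sigma(t^{12})\le e^{-t}
\]
and there is a distribution $\Dcal$ on $\sphere$, with $d\le e^t$, for which the following holds. Let $T=\exp(e^{ct})$, and consider a random network of depth $i$ and any width $m_0\le m\le ct$.
\begin{enumerate}
\item No SQ learner of complexity $T$ achieves $\err(h)\le e^{-\alpha t}$ with probability at least $\alpha$.
\item Under the LWR assumption, no time-$T$ learner does so either.
\end{enumerate}
The probability is over the network and the run of the learner.
\end{theorem}

The range of widths is optimal up to a constant factor, because of the following upper bound for all activations.

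\begin{theorem}\label{thm:upper}
For every $i\ge 2$ and $L$ there is a constant $C$ for which the following holds. Let $\sigma$ be normalized and $L$-Lipschitz, and let $n,t\ge1$ be integers with $\epsilon_\sigma(n)\le e^{-t}$. If $d_1,\ldots,d_{i-2}\ge Ct$, then there are polynomials $p_\vW$ of degree $N\le C(n+t)t^2$ such that for every $\Dcal$,
\[
\E_\vW\,\err(p_\vW)\le Ce^{-t/20}.
\]
Moreover, a learner achieves expected error $Ce^{-t/20}$ in time $(\bar de^t)^{O(N)}$.
\end{theorem}

Here the depth affects only the constants, whereas in \eqref{eq:dsv} it enters the exponents of both the degree and the error. We did not optimize the exponent $1/20$, which at small depths is worse than that of \eqref{eq:dsv}. Together, the two theorems locate a threshold.

\begin{corollary}\label{cor:threshold}
For every $i\ge3$ there are a normalized Lipschitz activation, constants $c,C,m_0>0$ and a sequence of errors $\epsilon\to0$ along which random networks of depth $i$ and width $m$ behave as follows.
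\begin{enumerate}
\item If $m\ge C\log(1/\epsilon)$, then under every distribution they are learnable to error $\epsilon$, with probability $0.99$, in time $(\bar d/\epsilon)^{\mathrm{polylog}(1/\epsilon)}$.
\item If $m_0\le m\le c\log(1/\epsilon)$, then under some distribution in dimension $\poly(1/\epsilon)$, reaching error $\epsilon$ with probability $0.01$ requires SQ complexity $\exp(\epsilon^{-c})$. Under the LWR assumption it requires time $\exp(\epsilon^{-c})$.
\end{enumerate}
Furthermore, and unconditionally, the conclusion of the theorem of \cite{DSV} is false at the widths in the second item.
\end{corollary}

These results concern the guarantee in terms of $\epsilon_\sigma$, which is the source of the quasi-polynomial bounds in \cite{DSV}. They do not exclude a polynomial-time approximation scheme at small width. Indeed, the Gaussian Poincar\'e inequality gives degree $L^{2(i-1)}/\epsilon^2$ at any width (Section~\ref{sec:derivatives}). So the bound $\exp(\epsilon^{-c})$ is the largest possible, up to the value of $c$.

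The activation in Theorem~\ref{thm:lower} is built for the purpose. Our last result shows that width $\log(1/\epsilon)$ is also the relevant scale for the sigmoid $\mathrm{erf}$. For this activation \cite{DSV} obtained degree $O(\log^{i-1}(1/\epsilon))$ at large width.

\begin{theorem}\label{thm:sigmoid}
Let $\sigma(x)=\kappa_0\int_0^xe^{-s^2/2}ds$, with $\kappa_0>0$ chosen so that $\sigma$ is normalized, and fix $i\ge3$. For a width $m$ and an integer $t\ge1$, let $N^*$ be the least degree of polynomials $p_\vW$ that satisfy $\E_\vW\,\err(p_\vW)\le e^{-t}$ for every $\Dcal$. There are $c,C>0$, depending only on $i$, such that
\[
N^*\le Ct^2\left(1+\frac tm\right)^{i-3},
\qquad\text{and}\qquad
N^*\ge c\left(\frac tm\right)^{i-1}\ \text{ if } m\le ct\text{ and }d\ge t^{i-1}.
\]
The lower bound holds already for the uniform distribution. In particular, for constant $m$, large $t$ and $d\ge t^{i-1}$, we have $N^*=\Theta(t^{i-1})$.
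\end{theorem}

Thus the exponent $i-1$ is valid at all widths, and it is the best exponent with this property. From width $\log(1/\epsilon)$ onwards it can be replaced by $2$, at every constant depth.

\subsection{Related work}

\paragraph{Approximating networks by polynomials.}
The closest work is \cite{DSV}, and Theorem~\ref{thm:upper} borrows its idea of comparing the network with a shadow network that has a simpler activation. Our shadow activation is an entire Lipschitz function rather than a polynomial, and we pass to polynomials only at the end. For worst-case networks with bounded norms, polynomial approximation underlies the algorithms of \cite{GKKT,CKLS}, where the exponent $\log^{i-1}(1/\epsilon)$ also appears for sigmoid networks. The spectrum of random networks at infinite width was studied in \cite{DFS,DMSV}. At finite width, the values of deep neurons are known to have heavy tails \cite{VVMA}, and \cite{YYCPD} observed empirically that the frequency spectrum differs from its infinite-width limit. These works do not give a computational separation between widths.

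\paragraph{Hardness of learning random networks.}
The SQ lower bounds of \cite{DGKP,AAK} are exponential in the depth, and become superpolynomial at depth $\omega(\log d)$. At constant depth, \cite{DV20} proved hardness when the input distribution may depend on the weights, and \cite{DSVsmooth} proved it for small random perturbations of worst-case weights. In Theorem~\ref{thm:lower} the depth can be three, the weights are exactly Xavier, and the distribution is chosen first.

\paragraph{Periodic functions and noiseless labels.}
Periodic functions of a linear form are a well-known source of hardness \cite{SVWX,Shamir,SZB,LZZ}. Those results need label noise or restrict the learner's access to the labels. Exact real labels can be very informative \cite{VW,SZB}. Daniely and Vardi \cite{DV21} and Chen et al.\ \cite{CGKM} handled them by making the hard part of the function vanish on the boundaries of discrete cells, and the latter work used LWR with polynomial modulus. We use both ideas, with cells in the space of weights rather than inputs. As discussed in \cite{CGKM}, LWR with polynomial modulus and unboundedly many samples was conjectured to be hard in \cite{BPR}, but is not covered by the standard reductions from learning with errors.

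\section{Proof of Theorem \ref{thm:lower}}

\subsection{Notation}
For $x\in\reals^k$ we write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt k$ for the normalized norm. The product $x\cdot y$ is not normalized. We write $\{y\}=y-\lfloor y\rfloor$, and $X$ is always a standard Gaussian. The letters $c,C$ denote positive constants that may change from line to line, and may depend on the depth and the Lipschitz constant of the activation.

\subsection{Some preliminaries}
Let $h_0,h_1,\ldots$ be the orthonormal Hermite polynomials, so that $h_n'=\sqrt n\,h_{n-1}$. This identity implies (see \cite{DSV}) that if $f$ has a bounded $j$-th derivative and $j\le n+1$, then
\begin{equation}\label{eq:tail}
\epsilon_f(n)\le\frac{(n+1-j)!}{(n+1)!}\,\|f^{(j)}\|_\infty^2.
\end{equation}
We use the standard smooth bump and step, given for $0<x<1$ by
\[
\beta(x)=e^{-\frac1x-\frac1{1-x}},\qquad \chi(x)=\Big(1+e^{\frac1x-\frac1{1-x}}\Big)^{-1}.
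\]
Outside $(0,1)$ we set $\beta=0$, and we set $\chi=0$ on the left and $\chi=1$ on the right. The function $\chi$ is nondecreasing. Both functions belong to the Gevrey class of order two:
\begin{equation}\label{eq:gevrey}
\|\beta^{(j)}\|_\infty,\ \|\chi^{(j)}\|_\infty\le(Cj^2)^j\qquad(j\ge1).
\end{equation}
Indeed, at distance $\delta$ from $\{0,1\}$, Cauchy's estimate on a disc of radius $c\delta$ bounds these derivatives by $Cj!\,(c\delta)^{-j}e^{-1/(2\delta)}$. Finally, let
\[
\rho_q(y)=\beta(\{y\})\,P_q(\lfloor y\rfloor).
\]
This function is smooth, has period $q$, and obeys the bounds in \eqref{eq:gevrey}.

\subsection{Defining the activation}
Let $K=\lceil100i/\alpha\rceil$, and define
\[
\ell_1=16,\qquad q_k=2^{\ell_k},\qquad\ell_{k+1}=q_k^2,\qquad b_k=K\sqrt{\ell_k},\qquad\Delta_k=q_k^{-7}.
\]
We call the disjoint intervals $[b_k-2,b_k+2]$ \emph{windows}. For $\kappa\in[\frac12,1]$, let $\sigma=\sigma_0+\sum_{k\ge1}r_k$, where
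\begin{align*}
\sigma_0(x)&=\kappa x+(K-\kappa)\,x\,\chi(|x|-K+1),\\
r_k(x)&=\chi(2-|x-b_k|)\,\big(K(b_k-x)+\Delta_k\rho_{q_k}(x/\Delta_k)\big).
\end{align*}
Each $r_k$ is supported on its window, and the derivatives $r_k'$ are uniformly bounded. Hence $\sigma$ is smooth and Lipschitz.

If $\kappa=1$, then $|\sigma(x)|\ge|x|$ everywhere, so $\E\sigma^2(X)\ge1$. If $\kappa=\frac12$, then $\E\sigma^2(X)\le\frac14+4K^2\,\E X^21_{|X|\ge K-1}<1$. By continuity we can fix $\kappa$ so that $\sigma$ is normalized. We will use three properties.
\begin{itemize}
\item[(a)] $\sigma(x)=Kx$ for $x\le-K$.
\item[(b)] $\sigma(x)=Kb_k+\Delta_k\rho_{q_k}(x/\Delta_k)$ for $|x-b_k|\le1$.
\item[(c)] $|\sigma(x)-\sigma(y)|\ge\frac12|x-y|$ if neither $x$ nor $y$ lies in a window. This holds because $\sigma_0'\ge\frac12$.
\end{itemize}

For the rest of the section $k$ is large, and $o(1)$ refers to $k\to\infty$. We drop the index from $\ell_k,q_k,b_k,\Delta_k$, and set $t=b^2/4=K^2\ell/4$, which is an integer. We assume that $m\le t/K^5$, which implies
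\begin{equation}\label{eq:narrow}
(K+2)\sqrt m\le\sqrt\ell/4.
\end{equation}

\begin{lemma}\label{lem:smooth}
For large $k$, we have $\epsilon_\sigma(t^{12})\le e^{-t}$.
\end{lemma}
\begin{proof}
Let $f=\sigma_0+\sum_{l<k}r_l$. Since $q_{k-1}=\sqrt\ell\le\sqrt t$, the Leibniz rule and \eqref{eq:gevrey} give $\|f^{(t)}\|_\infty\le(Ct^2q_{k-1}^7)^t\le(Ct^{11/2})^t$. By \eqref{eq:tail}, $\epsilon_f(t^{12})\le(C/t)^t$. The remainder $\sigma-f$ is bounded by $2K+1$ and vanishes below $b-2$. Therefore
\[
\epsilon_\sigma(t^{12})\le2(C/t)^t+2(2K+1)^2e^{-(b-2)^2/2}\le e^{-t}.\qedhere
\]
\end{proof}

\subsection{Defining the input distribution}
Let $d=q^{21}$, and split the coordinates into $q^{20}$ blocks of size $q$. Let $\lambda=q^{-4}$. For $z\in\{0,\ldots,q-1\}^{q-1}$, put $\nu(z)=\sqrt{1-\lambda^2|z|^2}$, and note that $\lambda|z|\le q^{-5/2}$. Let $\bx(B,z)\in\sphere$ be the vector that equals $\sqrt d\,(\nu(z),\lambda z)$ on block $B$ and vanishes elsewhere. We take $\Dcal$ to be the law of $\bx(B,z)$ for uniform $B$ and $z$. Note that $d\le e^t$.

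Write the columns of $\sqrt d\,W^1$ in block $B$ as $(g_B,G_B)$, with $g_B\in\reals^m$ and $G_B\in\reals^{m\times(q-1)}$. Their entries are independent standard Gaussians, and
\[
W^1\bx(B,z)=\nu(z)g_B+\lambda G_Bz.
\]
Let $w$ be the first row of $W^2$, and let $w_-=\min(w,0)$, coordinatewise. We call a vector $g\in\reals^m$ \emph{good} if
\[
g\in(-\infty,-K-1]^m,\qquad|g|\le5\sqrt\ell,\qquad|Kw\cdot g-b|\le\tfrac12,
\]
and we call $B$ good if $g_B$ is. On a good block, the first neuron of the second layer will operate in the region described by (b). The next lemma is where narrowness is essential.

\begin{lemma}\label{lem:good}
Fix $w$ with $|w|\le2$ and $|w_-|\ge\frac12$. For large $k$, a standard Gaussian vector is good with probability at least $2q^{-19}$.
\end{lemma}
\begin{proof}
Let $Q=[-K-2,-K-1]^m$ and $e=w_-/|w_-|$. Then $e$ has no positive coordinate, and $w\cdot e=|w_-|\in[\frac12,2]$. By \eqref{eq:narrow}, every $g\in Q$ satisfies $|g|\le\sqrt\ell/4$ and $|Kw\cdot g|\le b/2$. Hence the numbers $\tau$ with $|Kw\cdot(g+\tau e)-b|\le\frac12$ form an interval of length at least $1/(2K)$ inside $[0,4\sqrt\ell]$. For each of them, $g+\tau e$ is good.

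By Fubini's theorem, there is a $\tau$ for which the good part of $Q+\tau e$ has volume at least $1/(8K\sqrt\ell)$. On good vectors the Gaussian density is at least $(2\pi)^{-m/2}e^{-25\ell/2}\ge e^{-13\ell}\ge q^{-18.8}$. The lemma follows.
\end{proof}

Let $v$ be a unit vector orthogonal to rows $2,\ldots,m$ of $W^2$, chosen as a function of these rows. Then $w\cdot v\sim\Ncal(0,1/m)$. Let $\Ecal$ be the event that
\[
|w|\le2,\qquad|w_-|\ge\tfrac12,\qquad|w\cdot v|\ge1/\ell,\qquad\text{and at least $q$ blocks are good.}
\]
As $m\to\infty$, we have $|w|^2\to1$ and $|w_-|^2\to\frac12$ in probability. The third condition fails with probability at most $\sqrt m/\ell=o(1)$. Given $w$ as in Lemma~\ref{lem:good}, the number of good blocks is binomial with mean at least $2q$. So there is a constant $m_0$ such that $\Pr(\Ecal^c)\le\alpha/4$ for $m\ge m_0$ and large $k$. Note that $\Ecal$ depends only on $W^2$ and the vectors $g_B$.

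\subsection{Finding a key in the weights}
We now condition on $\Ecal$, and let $B$ be a uniformly random good block. This choice is made only for the analysis, and has no effect on the learner. Decompose
\[
G_B=G^\perp+v\xi^\top,\qquad\xi=G_B^\top v.
\]
The vector $\xi\in\reals^{q-1}$ is standard Gaussian, and is independent of $B$, $G^\perp$ and all the weights outside $G_B$. Define, coordinatewise,
\[
\omega=\frac{K\lambda(w\cdot v)}{\Delta}\,\xi,\qquad s=\lfloor\omega\rfloor\bmod q,\qquad u=\{\omega\}.
\]
We regard $s\in\Z_q^{q-1}$ as a secret key. The \emph{side information} $\Ical$ consists of $B$, $u$, $G^\perp$ and all the weights outside $G_B$. It determines the labels on all other blocks, as well as the functions
\[
\phi(z)=KW^2\big(\nu(z)g_B+\lambda G^\perp z\big),\qquad\theta(z)=\phi_1(z)/\Delta+u\cdot z.
\]
It also determines two \emph{candidate labels} $Y(z,\pm1)$, namely the outputs obtained by feeding layers $3,\ldots,i$ with
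\[
\Big(Kb\pm\Delta\beta(\{\theta(z)\}),\ \sigma(\phi_2(z)),\ldots,\sigma(\phi_m(z))\Big).
\]
Let $f_s(z)=P_q(s\cdot z+\lfloor\theta(z)\rfloor)$. We show next that this bit selects the true label, with no approximation error.

\begin{lemma}\label{lem:exact}
With probability $1-o(1)$, we have $\Phi^i_\vW(\bx(B,z))=Y(z,f_s(z))$ for all $z$.
\end{lemma}
\begin{proof}
By Markov's inequality, the Frobenius norm of $G_B$ is at most $q$, except with probability $m/q$. In that case, for all $z$,
\[
|W^1\bx(B,z)-g_B|\le5\sqrt\ell\,q^{-5}+q^{-3/2}\le\frac1{4K}.
\]
So property (a) applies to every first-layer neuron. Since $W^2v=(w\cdot v)e_1$, we get
\[
\Phi^2_\vW(\bx(B,z))=KW^2W^1\bx(B,z)=\phi(z)+\Delta(\omega\cdot z)e_1.
\]
The first coordinate is within $\frac12+\frac{K|w|}{4K}\le1$ of $b$. Since $z$ is an integer vector, this coordinate divided by $\Delta$ is congruent to $\theta(z)+s\cdot z$ modulo $q$. By property (b), the first neuron of the second layer outputs $Kb+\Delta\beta(\{\theta(z)\})f_s(z)$. The other neurons output $\sigma(\phi_2(z)),\ldots,\sigma(\phi_m(z))$.
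\end{proof}

In the \emph{ideal experiment}, we replace $(s,u)$ by a uniform element of $\Z_q^{q-1}\times[0,1)^{q-1}$, independent of the rest of $\Ical$. We label block $B$ by $Y(z,f_s(z))$, and the other blocks as before. The next lemma is a one-dimensional instance of Gaussian smoothing \cite{MR}.

\begin{lemma}\label{lem:couple}
The real experiment conditioned on $\Ecal$ and the ideal experiment can be coupled so that, with probability $1-o(1)$, they have the same $\Ical$, the same $s$ and the same labels.
\end{lemma}
\begin{proof}
Given everything except $\xi$, the coordinates of $\omega$ are independent Gaussians with standard deviation at least $q^3/\ell$. Their density $p$ therefore satisfies $\int|p'|\le\ell/q^3$. Comparing a Riemann sum with its integral gives $|\sum_{j\in\Z}p(y+jq)-1/q|\le\int|p'|$ for every $y$. Hence each coordinate of $\omega\bmod q$ is within total variation distance $\ell/q^2$ of the uniform law on $[0,q)$, and the whole vector is within $\ell/q$ of uniform. Since $\omega\bmod q=s+u$, the claim follows from Lemma~\ref{lem:exact}.
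\end{proof}

We also need to know that the upper layers do not erase the bit.

\begin{lemma}\label{lem:gap}
In the ideal experiment, for uniform $z$,
\[
\Pr_{\Ical,z}\big(|Y(z,1)-Y(z,-1)|<q^{-8}\big)\le2i/K+o(1).
\]
\end{lemma}
\begin{proof}
Fix $z\ne0$. Since $u$ is uniform, so is $\{\theta(z)\}$. Hence $\beta(\{\theta(z)\})\ge q^{-1/2}$ with probability $1-o(1)$. Let $\delta_j$ be the absolute difference between the outputs of the first neuron of layer $j$ in the computations of $Y(z,1)$ and $Y(z,-1)$. We have just seen that $\delta_2\ge q^{-15/2}$ with probability $1-o(1)$.

Let $j\ge3$, and condition on $u$ and the earlier layers. The two inputs to the first neuron of layer $j$ are centered Gaussians, and so is their difference, which has standard deviation at least $\delta_{j-1}/\sqrt m$. The difference is thus at least $\delta_{j-1}/\ell$ in absolute value, except with probability $\sqrt m/\ell=o(1)$.

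A centered Gaussian of any variance has density at most $1/(4|x|)$ at $x$. So each of the two inputs lies in a window with probability at most $\sum_l1/(b_l-2)\le1/K$. If neither does, property (c) gives $\delta_j\ge\delta_{j-1}/(2\ell)$. At the output layer there is no activation, and the same inequality holds. The lemma follows from a union bound, since $q^{-15/2}(2\ell)^{-i}\ge q^{-8}$ for large $k$.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:lower}}
We have $q=e^{(4\ln2)t/K^2}$, so the choice of $K$ gives $e^{-\alpha t}\le q^{-28}$. In view of Lemma~\ref{lem:smooth}, it suffices to rule out a learner that achieves $\err(h)\le q^{-28}$ with probability $\alpha$. We take $c\le K^{-5}$. Note that $T\ge d$ for large $k$.

We fix the approximations given to the learner as follows. An SQ learner receives the true expectation plus independent noise, uniform in $[-1/T,1/T]$. For a time-$T$ learner, each number is rounded at random, without bias, to an adjacent multiple of $2^{-\lceil T\rceil}$. Neither rule refers to $B$.

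Say that the learner \emph{wins} if at least $3/4$ of the vectors $z$ satisfy both
\[
|Y(z,1)-Y(z,-1)|\ge q^{-8}\qquad\text{and}\qquad|h(\bx(B,z))-Y(z,f_s(z))|\le q^{-8}/4.
\]
Let $\hat f(z)$ be the sign whose candidate label is closer to $h(\bx(B,z))$. This function is determined by $h$ and $\Ical$. If the learner wins, it agrees with $f_s$ on at least $3/4$ of the vectors $z$.

\begin{lemma}\label{lem:win}
If $\err(h)\le q^{-28}$ with probability at least $\alpha$, then for large $k$ the learner wins the ideal experiment with probability at least $\alpha/2$.
\end{lemma}
\begin{proof}
Conditioned on $\Ecal$, we have $\err(h)\le q^{-28}$ with probability at least $3\alpha/4$. Good blocks make up at least a $q^{-19}$ fraction of all blocks, so in this case the average error over them is at most $q^{-9}$. Given $\vW$ and $h$, the block $B$ is uniform among the good blocks. So the error on $B$ is at most $q^{-8}/32$, except with probability $32/q$. When it is, the second condition fails for at most $1/8$ of the vectors $z$.

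By Lemma~\ref{lem:couple}, this conclusion holds in the ideal experiment with probability at least $3\alpha/4-o(1)$. By Lemma~\ref{lem:gap} and Markov's inequality, the probability that the first condition fails for more than $1/8$ of the vectors $z$ is at most $16i/K+o(1)\le\alpha/5$.
\end{proof}

\subsubsection*{Case I: SQ learners}
Work in the ideal experiment, and fix $\Ical$. If $z$ and $z'$ are linearly independent modulo $2$, then $(s\cdot z,s\cdot z')$ is uniform in $\Z_q^2$, and so $\E_sf_s(z)f_s(z')=0$. Two independent uniform vectors are linearly dependent modulo $2$ with probability at most $6\cdot2^{-q}$. Hence every function $\psi$ with $|\psi|\le1$ satisfies
\begin{equation}\label{eq:sq}
\E_s\big(\E_z\psi(z)f_s(z)\big)^2\le6\cdot2^{-q}.
\end{equation}
The label on block $B$ is one of two values determined by $\Ical$ and $z$. So the expectation of any query has the form $A+\E_z\psi(z)f_s(z)$, where $A$ and $\psi$ depend only on $\Ical$ and the query, and $|\psi|\le1$.

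Consider the run in which each query is answered by $A$ plus the uniform noise. This run is independent of $s$. Shifting the noise by $\delta$ changes its law by at most $T|\delta|/2$ in total variation. By \eqref{eq:sq}, the run can therefore be coupled with the true one, except with probability $2T^22^{-q/2}$. This is $o(1)$, since $T\le2^{q/5}$. In the modified run $\hat f$ is independent of $s$, so \eqref{eq:sq} with $\psi=\hat f$ shows that the learner wins with probability $o(1)$. This contradicts Lemma~\ref{lem:win}.

\subsubsection*{Case II: time-bounded learners}
With probability $1-o(1)$ in the ideal experiment, all the weights in $\Ical$ are at most $q$ in absolute value. Also with probability $1-o(1)$, at most a $2^{-2T}$ fraction of the nonzero $z$ have $\theta(z)$ within $2^{-3T}$ of an integer. This follows from Markov's inequality, since $\{\theta(z)\}$ is uniform for every $z\neq0$. By Lemma~\ref{lem:win}, we can fix an $\Ical$ with both properties for which the learner wins with probability at least $\alpha/3$ over a uniform $s$.

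We build an LWR distinguisher. Write the secret as $(s_0,s)$ and a sample as $((a_0,z),y)$. The distinguisher \emph{keeps} a sample if
\[
a_0\equiv\lfloor\theta(z)\rfloor\pmod q.
\]
This has probability $1/q$ for every $z$, so in a kept sample $z$ is uniform. If the samples are LWR samples and $s_0=1$, then a kept sample has $y=f_s(z)$.

The distinguisher draws $2q(T+q)$ samples, and rejects if it keeps fewer than $T+q$, which has probability $o(1)$. It then runs the learner. To produce an example, it picks a uniform block. If the block is $B$, it takes a kept sample and supplies $(\bx(B,z),Y(z,y))$. Otherwise it generates the example from $\Ical$. Finally, it accepts if $\hat f(z)=y$ on at least $2/3$ of $q$ fresh kept samples.

For LWR samples with $s_0=1$, this reproduces the ideal experiment. So LWR samples are accepted with probability at least $(\alpha/3-o(1))/q$. By Hoeffding's inequality, samples with random labels are accepted with probability at most $e^{-q/18}$.

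It remains to implement this with finite precision. We hard-wire $\lfloor\theta(0)\rfloor$, and $\poly(T)$ digits of $\kappa$ and of the numbers in $\Ical$. The formula for $\sigma$ then allows us to compute $\theta$, $Y$ and all other labels to within $2^{-3T}$ with $\poly(T)$ gates. This accuracy suffices to compute $\hat f$ wherever the two winning conditions hold. It also reproduces all the values $\lfloor\theta(z)\rfloor$ and the random rounding, except with probability $2^{-T}$.

We obtain a circuit of size $\poly(T)$ whose advantage exceeds $q^{-2}$. If $c$ is small enough, its size is less than $2^{q^{\gamma_0}}$, which contradicts the LWR assumption. \qed

\subsection{Proof of Corollary \ref{cor:threshold}}
Apply Theorem~\ref{thm:lower} with $\alpha=\min(2^{-i},0.01)$, and let $\epsilon=e^{-\alpha t}$. This gives the second item. The first follows from Theorem~\ref{thm:upper} with $n=t^{12}$, together with Markov's inequality.

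Suppose that the conclusion of \cite{DSV} held for $n=t^{12}$ at some width $m_0\le m\le ct$. The right-hand side of \eqref{eq:dsv} is $O(\epsilon^2)$. So with probability $1-o(1)$, some polynomial of degree $\poly(t)$, with coefficients at most $e^{\poly(t)}$, has error at most $\epsilon/2$.

The error of a polynomial $p$ is a convex function of its $e^{\poly(t)}$ coefficients. Each coordinate of a subgradient is the expectation of $\mathrm{sign}(p(\bx)-y)$ times a monomial, where $y$ is the label. After scaling by $e^{-\poly(t)}$, this is a statistical query. Projected subgradient descent is therefore an SQ learner of complexity $e^{\poly(t)}$ that reaches error $\epsilon$ (see, e.g., \cite{FGV}). This contradicts the first item of Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:upper}}

We first bound the approximation degree of a random network in terms of the derivatives of its activation. We then replace a general activation by one with small derivatives, and show that at width $Ct$ the network hardly changes.

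\subsection{From derivatives to polynomials}\label{sec:derivatives}
For a smooth activation $\sigma$ whose derivatives are all bounded, define
\[
\Mcal(y)=\sum_{l\ge1}\frac{\|\sigma^{(l)}\|_\infty}{l!}\,y^l.
\]
Write $\Phi^i_\vW(\bx)=F(W^1\bx)$, where $F:\reals^{d_1}\to\reals$ depends on $W^2,\ldots,W^i$. Let $F_{\le N}$ be the truncation of the Hermite expansion of $F$ to total degree $N$, and let $p_\vW(\bx)=F_{\le N}(W^1\bx)$.

\begin{lemma}\label{lem:derivatives}
Fix integers $N\ge r\ge1$ and a number $y_1>0$. Let $m_j=\min(r,d_j)$ and $y_{j+1}=2\sqrt{r/m_j}\,\Mcal(y_j)$. Then for every $\bx\in\sphere$,
\[
\E_\vW\big(\Phi^i_\vW(\bx)-p_\vW(\bx)\big)^2\le\Mcal(y_{i-1})^2\left(\frac{4r^2}{Ny_1^2}\right)^r.
\]
\end{lemma}
\begin{proof}
Let $G,G'\in\reals^{d_1}$ be independent standard Gaussian vectors, and run the network with $\Phi^1=G+\tau G'$. For any quantity $H$ computed by the network, let $H[k]$ denote its $k$-th Taylor coefficient at $\tau=0$. In multi-index notation,
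\[
\Phi^i[r]=\sum_{|\mu|=r}\frac{\partial^\mu F(G)}{\mu!}(G')^\mu.
\]
For $|\mu|=r$, the coefficient of $h_\mu(G')$ in this expression is $\partial^\mu F(G)/\sqrt{\mu!}$. Write $F=\sum_\gamma\hat F_\gamma h_\gamma$. By Bessel's inequality and Vandermonde's identity,
\begin{equation}\label{eq:bessel}
\E_{G,G'}\Phi^i[r]^2\ge\sum_{|\mu|=r}\frac{\E_G(\partial^\mu F(G))^2}{\mu!}=\sum_\gamma\binom{|\gamma|}r\hat F_\gamma^2\ge\Big(\frac Nr\Big)^r\sum_{|\gamma|>N}\hat F_\gamma^2.
\end{equation}
Since $W^1\bx$ is a standard Gaussian vector independent of $F$, the expectation of the last sum is the quantity that we want to bound.

For $1\le k\le r$, let $B_{j,k}$ be the $L^{2r/k}$ norm of the random variable $\|\Psi^j[k]\|$. Set $B_{0,1}=1$ and $B_{0,k}=0$ for $k>1$. Partition layer $j$ into groups whose sizes are between $m_j$ and $2r$, and fix a group $S$. The vector $\Phi^j_S[k]$ is distributed as $\|\Psi^{j-1}[k]\|Z$ (as $B_{0,k}Z$ if $j=1$), where $Z\in\reals^S$ is an independent standard Gaussian vector. We have $\E|Z|^{2r}=\prod_{l=0}^{r-1}(|S|+2l)\le(4r)^r$. So the $L^{2r/k}$ norm of $|\Phi^j_S[k]|$ is at most $2\sqrt r\,B_{j-1,k}$.

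By the chain rule, with products taken coordinatewise and all $k_a\ge1$,
\[
\Psi^j_S[k]=\sum_{l=1}^k\frac{\sigma^{(l)}(\Phi^j_S[0])}{l!}\sum_{k_1+\cdots+k_l=k}\Phi^j_S[k_1]\cdots\Phi^j_S[k_l].
\]
The Euclidean norm is submultiplicative under coordinatewise products. By H\"older's inequality, the $L^{2r/k}$ norm of $|\Psi^j_S[k]|$ is therefore at most
\[
R_k=\sum_{l=1}^k\frac{\|\sigma^{(l)}\|_\infty}{l!}\sum_{k_1+\cdots+k_l=k}\ \prod_{a=1}^l2\sqrt r\,B_{j-1,k_a}.
\]
Now $\|\Psi^j[k]\|^2=d_j^{-1}\sum_S|\Psi^j_S[k]|^2$, and there are at most $d_j/m_j$ groups. The triangle inequality in $L^{r/k}$ gives $B_{j,k}\le R_k/\sqrt{m_j}$.

Put $\zeta=y_1/(2\sqrt r)$ and $A_j=\sum_{k=1}^rB_{j,k}\zeta^k$. Summing the last inequality over $k$ yields $A_j\le m_j^{-1/2}\Mcal(2\sqrt r\,A_{j-1})$. By induction, $2\sqrt r\,A_{j-1}\le y_j$, and hence $A_{i-1}\le\Mcal(y_{i-1})$. Finally,
\[
\E\,\Phi^i[r]^2=B_{i-1,r}^2\le\zeta^{-2r}\Mcal(y_{i-1})^2,
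\]
and the lemma follows from \eqref{eq:bessel}.
\end{proof}

For $r=1$, \eqref{eq:bessel} is the Hermite form of the Poincar\'e inequality, and it needs only that $\sigma$ is $L$-Lipschitz. Each hidden layer multiplies the second moment of the first derivative by at most $L^2$. This gives squared error at most $L^{2(i-1)}/N$ at any width, as mentioned in the introduction.

\subsection{Defining a smooth shadow activation}

\begin{lemma}\label{lem:shadow}
Let $\sigma,n,t$ be as in Theorem~\ref{thm:upper}, and let $\Omega=\sqrt{8(n+t)}$ and $R=\sqrt{t/2}$. There is a smooth function $\tilde\sigma$ such that $\|\tilde\sigma^{(l)}\|_\infty\le C(l-1)!\,\Omega^{l-1}$ for all $l\ge1$, and
\[
|\sigma(x)-\tilde\sigma(x)|\le Ce^{-t/6}+C|x|1_{|x|>R}\qquad\text{for all }x.
\]
\end{lemma}
\begin{proof}
Let $V(y)=(\cos y-\cos2y)/(\pi y^2)$ be the de la Vall\'ee Poussin kernel. Its Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Define
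\[
\varphi(y)=\Omega V(\Omega y)e^{-y^2/2},\qquad\tilde\sigma=\sigma*\varphi.
\]
The function $\varphi$ is entire, and its $L^1$ norm on every horizontal line within $1/\Omega$ of the real axis is at most $C$. So $\tilde\sigma'=\sigma'*\varphi$ is bounded by $CL$ on this strip. Cauchy's estimate gives the bounds on the derivatives.

Let $p$ be the degree-$n$ Hermite truncation of $\sigma$. We first show that the convolution nearly preserves $p$. Fix $|x|\le R$, and expand $p(x-y)=\sum_{k\le n}a_kh_k(y)$. On polynomials of degree $n$, differentiation has norm $\sqrt n$ in the Gaussian $L^2$ space. By Taylor's formula, $(\sum_ka_k^2)^{1/2}\le e^{|x|\sqrt n}$. The Fourier transform of $h_k(y)e^{-y^2/2}$ has modulus $\sqrt{2\pi/k!}\,|\omega|^ke^{-\omega^2/2}$, and $\sum_{k\le n}\omega^{2k}/k!\le2^ne^{\omega^2/2}$. By Cauchy--Schwarz, the function $\psi(y)=p(x-y)e^{-y^2/2}$ satisfies
\[
|\hat\psi(\omega)|\le\sqrt{2\pi}\,e^{|x|\sqrt n}\,2^{n/2}e^{-\omega^2/4}\le\sqrt{2\pi}\,e^{n+t-\omega^2/4}.
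\]
Therefore
\[
|p(x)-(p*\varphi)(x)|=\frac1{2\pi}\left|\int\hat\psi(\omega)\big(1-\hat V(\omega/\Omega)\big)d\omega\right|\le Ce^{n+t-\Omega^2/4}\le Ce^{-t}.
\]

Next, let $f=\sigma-p$, so that $\int f^2(y)e^{-y^2/2}dy\le Ce^{-t}$. In particular, $\int_{-R}^Rf^2\le Ce^{-t/2}$. Cauchy--Schwarz and the inequality $(x-y)^2\ge y^2/2-x^2$ give
\[
(f*\varphi)^2(x)\le Ce^{x^2}\int f^2(y)e^{-y^2/2}\,\Omega|V(\Omega(x-y))|\,dy.
\]
Integrating over $x$, we get $\int_{-R}^R(f*\varphi)^2\le Ce^{R^2-t}=Ce^{-t/2}$.

Altogether, $\int_{-R}^R(\sigma-\tilde\sigma)^2\le Ce^{-t/2}$. Since $\sigma-\tilde\sigma$ is $C$-Lipschitz and $R\ge\frac12$, it follows that $|\sigma-\tilde\sigma|\le Ce^{-t/6}$ on $[-R,R]$. The Lipschitz property gives the bound outside this interval.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:upper}}
Fix $\bx\in\sphere$, and let $s_j=\|\Psi^j_\vW(\bx)\|$, so that $s_0=1$. Given the earlier layers, $\Phi^j_\vW(\bx)$ has the form $s_{j-1}Z$ for a standard Gaussian vector $Z\in\reals^{d_j}$. Since $|\sigma(x)|\le C(1+|x|)$, we have $\E s_j^4\le C$. Moreover,
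\[
|s_j-1|\le\big|\|\sigma(Z)\|-1\big|+L|s_{j-1}-1|\,\|Z\|.
\]
Let $\delta>0$ be a small constant. If $d_j\ge Ct$, Bernstein's inequality gives $\|Z\|\le2$ and $|\|\sigma(Z)\|-1|\le\delta$, except with probability $e^{-t}$. Hence $s_j^2\le2$ for all $j\le i-2$, except with probability $ie^{-t}$. By Lemma~\ref{lem:shadow} and Cauchy--Schwarz, for $j\le i-1$,
\[
\E\|\sigma(\Phi^j)-\tilde\sigma(\Phi^j)\|^2\le Ce^{-t/3}+C\,\E X^21_{\sqrt2|X|>R}+C\,\E s_{j-1}^21_{s_{j-1}^2>2}\le Ce^{-t/10}.
\]
Let $\tilde\Phi^j$ denote the network with the same weights and activation $\tilde\sigma$. A Xavier matrix preserves the expected squared normalized norm, and $\tilde\sigma$ is $C$-Lipschitz. So
\[
\E\|\Phi^{j+1}-\tilde\Phi^{j+1}\|^2=\E\|\sigma(\Phi^j)-\tilde\sigma(\tilde\Phi^j)\|^2\le Ce^{-t/10}+C\,\E\|\Phi^j-\tilde\Phi^j\|^2.
\]
As $\Phi^1=\tilde\Phi^1$, we conclude that $\E(\Phi^i-\tilde\Phi^i)^2\le Ce^{-t/10}$.

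We now apply Lemma~\ref{lem:derivatives} to $\tilde\sigma$ with $r=t$. Here $m_j=r$ for $j\le i-2$, and $\Mcal(y)\le Cy$ for $y\le1/(2\Omega)$. Taking $y_1=c/\Omega$ keeps all of $y_1,\ldots,y_{i-1}$ below $1/(2\Omega)$. So degree $N=\lceil4et^2/y_1^2\rceil\le C(n+t)t^2$ approximates $\tilde\Phi^i$ with expected squared error $Ce^{-t}$. This proves the first claim.

For the learner, let $M=\bar de^t$. Except with probability $2\bar d^{\,2}e^{-M^2/2}$, all weights are at most $M$ in absolute value. In that case the network's values and the Hermite coefficients of $F$ are at most $M^C$ in absolute value, so the coefficients of $p_\vW$ are at most $M^{CN}$. Projected stochastic subgradient descent on the coefficients, with the absolute loss, then reaches expected error $\err(p_\vW)+e^{-t}$ in time $M^{O(N)}$ \cite[Chapter~14]{SSBD}. We clip the hypothesis to $[-M^C,M^C]$, so that the exceptional event contributes at most $Ce^{-t}$. \qed

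\section{Proof of Theorem \ref{thm:sigmoid}}

\subsection{The upper bound}
Since $\sigma'(x)=\kappa_0\E\cos(xX)$, we have $\|\sigma^{(l)}\|_\infty\le\kappa_0\E|X|^{l-1}$. Hence
\[
\Mcal(y)\le\kappa_0y\,\E e^{y|X|}\le2\kappa_0ye^{y^2/2}.
\]
Let $\Gamma=8\kappa_0\sqrt{t/\min(t,m)}$. Normalization forces $\kappa_0\ge\sqrt{2/\pi}$, so $\Gamma\ge1$. Apply Lemma~\ref{lem:derivatives} with $r=t$ and $y_1=\Gamma^{-(i-3)}$. As long as $y_j\le1$, we have $y_{j+1}\le\Gamma y_j$. Therefore $y_{i-2}\le1$ and $y_{i-1}\le\Gamma\le C\sqrt t$, so that $\Mcal(y_{i-1})^2\le e^{Ct}$. A degree of $C't^2\Gamma^{2(i-3)}$, for a large constant $C'$, thus gives expected squared error at most $e^{-2t}$.

\subsection{A lemma on univariate polynomials}
For the lower bound we will find a short interval on which a neuron moves from one nearly constant value to another. The following combination of classical inequalities shows that a low-degree polynomial cannot follow it.

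\begin{lemma}\label{lem:poly}
For every $\Lambda\ge1$ there are $C,\vartheta>0$ for which the following holds. Let $N\ge C$, and let $Q$ be a real polynomial of degree at most $N$ with $\int_{-\sqrt N}^{\sqrt N}|Q(s)|e^{-2s^2}ds\le\Lambda$. Let $J\subset I\subset[-4,4]$ be intervals with $|J|\ge|I|/\Lambda$. If the average of $|Q|$ over $J$ is at most $\delta\le1$, then
\[
\max_I|Q|\le C\delta^\vartheta N^2e^{10\sqrt N|I|}.
\]
\end{lemma}
\begin{proof}
The polynomial $H(s)=Q(s)(1-s^2/N)^{2N}$ has degree at most $5N$, and its $L^1$ norm on $[-\sqrt N,\sqrt N]$ is at most $\Lambda$. By Nikolskii's inequality, the maximum modulus of a polynomial of degree $n$ on an interval is at most $Cn^2$ times its average modulus there. So $|H|\le CN^2$ on $[-\sqrt N,\sqrt N]$. Bernstein's growth bound for trigonometric polynomials then gives $|H(\sqrt N\cos\zeta)|\le CN^2e^{5N|\mathrm{Im}\,\zeta|}$ for complex $\zeta$. See \cite{DL} for both inequalities.

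For large $N$, every complex $z$ with $|z|\le12$ has the form $\sqrt N\cos\zeta$ with $|\mathrm{Im}\,\zeta|\le2|\mathrm{Im}\,z|/\sqrt N$, and satisfies $|1-z^2/N|^{2N}\ge c$. Let $U$ be the disc of radius $|I|$ around the midpoint of $I$. It follows that
\[
|Q|\le M:=CN^2e^{10\sqrt N|I|}\quad\text{on }U.
\]
By Cauchy's estimate, $|Q'|\le2M/|I|$ on $I$. Together with the bound on the average, this gives $\max_J|Q|\le\sqrt{8\delta M}\le3\sqrt\delta\,M$.

In the domain $U\setminus J$, the harmonic measure of $J$ from any point of $I$ is at least a constant $2\vartheta$ that depends only on $\Lambda$, by scaling and compactness. The maximum principle for $\log|Q|$ now gives $|Q|\le3\delta^\vartheta M$ on $I$.
\end{proof}

\subsection{The lower bound}
Let $\bx$ be uniform on $\sphere$. Let $A=\sqrt{t/(C_1m)}$ and $N=\lceil c_1A^{2(i-1)}\rceil$, where $C_1$ is a large constant and $c_1$ is a small one. By taking the constant in $m\le ct$ small, we may assume that $A$, $N$ and $d/m$ are large, and that $N\le d/4$. We show that polynomials of degree $N$ have expected error greater than $e^{-t}$.

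\paragraph{Reducing to one variable.}
Let $E$ be the span of rows $2,\ldots,m$ of $W^1$, and let $e$ be the unit vector along the component of the first row orthogonal to $E$. Let $\bx_E$ be the projection of $\bx$ on $E$, and let $s=e\cdot\bx$. Given $W^1$ and $\bx_E$, the first neuron receives $a_1s+a_0$, where $a_0,a_1$ are fixed, and the other first-layer neurons are constant. The variable $da_1^2$ is chi-squared with $d-m+1$ degrees of freedom, $\E a_0^2\le m/d$, and $\E|\bx_E|^2\le m$. So with probability at least $\frac12$,
\[
a_1\in[\tfrac12,2],\qquad|a_0|\le1,\qquad|\bx_E|^2\le d/2.
\]
Fix such $W^1$ and $\bx_E$, and put $R^2=d-|\bx_E|^2$. The density of $s$ is proportional to $(1-s^2/R^2)^{(d-m-2)/2}$, and is at least $ce^{-2s^2}$ for $s^2\le d/4$.

Let $\dist(f)$ be the $L^1$ distance, under this density, from $f$ to the polynomials of degree at most $N$ in $s$. Averaging a polynomial in $\bx$ over the remaining directions yields a polynomial in $s$ of no larger degree. So the conditional error of $p_\vW$ is at least $\dist(\Phi^i)$. Since $\dist$ is a seminorm and $W^i_{11}$ is symmetric,
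\begin{equation}\label{eq:last}
\E_{W^i}\dist(\Phi^i)\ge\E|W^i_{11}|\cdot\dist(\Psi^{i-1}_1)\ge cm^{-1/2}\dist(\Psi^{i-1}_1).
\end{equation}

\paragraph{A path of large weights.}
Let $u_j(s)=\Phi^j_1(s)$. We construct inductively, for $1\le j\le i-1$, an event of probability at least $e^{-CmA^2}$ on which $|\frac d{ds}\Phi^j|\le CA^{j-1}$ everywhere, and there is an interval $I_j\subset[-4,4]$ with
\[
u_j(I_j)=[-1,1],\qquad u_j'\ge cA^{j-1}\ \text{ on }I_j.
\]
For $j=1$ this holds by the choice of $a_0$ and $a_1$. Given the event for $j$, let $J_j^\pm\subset I_j$ be the intervals on which $\pm u_j\in[\frac12,1]$. The lengths of $I_j$ and $J_j^\pm$ are $\Theta(A^{1-j})$.

Let $\tilde W$ be $W^{j+1}$ with its $(1,1)$ entry set to zero. Then $u_{j+1}=W^{j+1}_{11}\sigma(u_j)+g$, where $g=(\tilde W\Psi^j)_1$. Since $\sigma$ is bounded, with probability at least $\frac12$ the operator norm of $\tilde W$ and the value of $|g|$ at the midpoint of $I_j$ are both at most $C$. Independently, $W^{j+1}_{11}\in[A,2A]$ with probability at least $e^{-CmA^2}$. On these events $|\frac d{ds}\Phi^{j+1}|\le CA^j$ and $|g'|\le CA^{j-1}$, and hence $|g|\le C$ on $I_j$. Since $A$ is large,
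\[
u_{j+1}'\ge cA^j\ \text{ on }I_j,\qquad\pm u_{j+1}\ge cA\ \text{ on }J_j^\pm.
\]
This provides $I_{j+1}\subset I_j$, and completes the induction.

\paragraph{Concluding the proof.}
Let $I=I_{i-2}$, $J^\pm=J^\pm_{i-2}$ and $\sigma_\infty=\sup\sigma\ge1$. On the final event, $\Psi^{i-1}_1$ is within $e^{-cA^2}$ of $\pm\sigma_\infty$ on $J^\pm$. Suppose that a polynomial $p$ of degree at most $N$ is within $L^1$ distance $e^{-A^2}$ of $\Psi^{i-1}_1$, and let $Q=p-\sigma_\infty$. Then $Q$ has bounded $L^1$ norm. The average of $|Q|$ is at most $e^{-cA^2}$ over $J^+$, and at least $1$ over $J^-$. Lemma~\ref{lem:poly} gives
\[
1\le CN^2\exp\big(-cA^2+C\sqrt N\,A^{3-i}\big),
\]
with constants that do not depend on $c_1$ or $C_1$. Since $\sqrt N\,A^{3-i}\le2\sqrt{c_1}A^2$, this is false for small $c_1$ and large $A$. Hence $\dist(\Psi^{i-1}_1)\ge e^{-A^2}$ on the event. By \eqref{eq:last}, for large enough $C_1$,
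\[
\E_\vW\,\err(p_\vW)\ge cm^{-1/2}e^{-CmA^2-A^2}>e^{-C_1mA^2}=e^{-t}.
\]
Thus $N^*>N\ge c(t/m)^{i-1}$. \qed

\section{Conclusion and future work}

Width is a computational resource for the learner of a random network. Above width $C\log(1/\epsilon)$, good polynomial approximation of the activation suffices for fast learning. Below width $c\log(1/\epsilon)$ it does not, even for typical weights and noiseless labels.

Several questions remain. The computational separation uses a specially constructed activation and a sparse sequence of errors, and it says nothing about the ReLU. For the sigmoid, our lower bound concerns polynomial approximation in expectation over the weights, and we do not know whether it reflects computational hardness. It would also be interesting to (i) obtain the separation under the uniform distribution, (ii) base it on learning with errors while keeping the labels exact, and (iii) close the gap of a factor $m^2$ between the two bounds of Theorem~\ref{thm:sigmoid} when $m\le ct$.

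\end{document}
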